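\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\Ker}{\mathsf K}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title[From Elliptical to Gaussian Mixtures]{When Can a High-Dimensional Elliptical Mixture Be Converted into a Gaussian Mixture?}
\author{Claude}
\date{Autonomous unpublished manuscript}

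\begin{document}

\begin{abstract}
We study whether a sample from an elliptical mixture with an unknown radial generator can be converted into a sample from a Gaussian mixture with observed noise levels. Suppose that $p\ge n^7$, the centers lie at bounded Mahalanobis distance from the origin, the radii satisfy a mild negative-moment condition, and the well-conditioned shape matrix is known to error $\eta$ in normalized Frobenius norm. We give a polynomial-time randomized map that turns $n$ elliptical observations into $n-o(n)$ Gaussian ones with the same centers and the same latent labels, up to total variation error $O(\sqrt n\,\eta^2+n^{-1/10}\log n)$. The map uses no knowledge of the centers, the generator or the number of clusters, and needs neither separation nor positive moments. The threshold $\eta\asymp n^{-1/4}$ is sharp: above it, as $p\to\infty$, no map produces $n$ Gaussian observations from any fixed number of elliptical ones. For precision matrices of sparsity $s_\Omega$ with $s_\Omega\log p=o(\sqrt n)$ the shape can be estimated, and for regular radial laws the two models are then asymptotically equivalent, up to $o(n)$ observations and a common factor in the noise levels. A second map covers all $p\gtrsim n$ under a fourth negative moment, provided that the weights, centers and shape are known to error $o(n^{-1/4})$.
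\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about high-dimensional clustering is known for Gaussian mixtures. Examples are the optimal excess misclustering error \citep{CMZ} and the limits of detection and feature selection \citep{JKW,VA}. Heavy-tailed data call for a wider model. \citet{FZ} propose a semiparametric elliptical mixture in which, given the label $Z=k$, an observation in $\R^p$ has density
\[
 |\Omega|^{1/2}g\{(x-\mu_k)^\top\Omega(x-\mu_k)\},\qquad k=1,\dots,K,
\]
with an unknown generator $g$ and a sparse precision-shape matrix $\Omega$. They analyze a generalized EM algorithm started near the truth, and leave open the optimal rates, the choice of $K$, and cluster-specific generators. \citet{Teng} study a low-dimensional version of the model.

Behind these problems lies one question: is the elliptical mixture a new statistical problem at all? In high dimensions the length of an observation nearly reveals its noise level, so the natural comparison is a Gaussian mixture in which every observation comes with its noise level. If the first kind of sample can be converted into the second, then every Gaussian procedure can be run on elliptical data with its guarantee unchanged. This is a comparison of experiments in the sense of \citet{LeCam}, of the kind known for regression and density estimation \citep{BL,Nussbaum}.

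Several results point in this direction. Low-dimensional marginals of a spherical law are close to normal scale mixtures \citep{DF}. Posterior responsibilities become insensitive to the generator as $p$ grows \citep{RJP}. Directions alone suffice to estimate a shape matrix \citep{Tyler}, with Gaussian-type guarantees in high dimensions \citep{Novikov}. These results concern particular statistics. They do not give closeness of the whole sample, which rescaling the observations one at a time fails to achieve (Section~\ref{sec:naive}).

Conversions between samples often rest on sufficiency or on uniformly random rotations of the observations \citep{Langsrud,BB,Axelrod}. Latent labels obstruct both devices. A mixture has no useful sufficient statistic, and a random rotation averages observations from different clusters. When the clusters overlap or cannot be detected, one cannot rotate within clusters either. We are not aware of an earlier total variation reduction from elliptical mixtures with unknown shape to Gaussian mixtures.

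This paper makes three contributions. First, we construct a reduction that preserves the label of each observation without estimating it. It works for $p\ge n^7$ and signals of moderate size, given a reference shape with normalized Frobenius error $\eta=o(n^{-1/4})$. Second, we show that the order $n^{-1/4}$ cannot be improved, already for two symmetric clusters with unobserved labels. The obstruction persists as $p\to\infty$, although the noise levels can then be estimated with vanishing error. Third, we remove the reference shape for sparse precision matrices and obtain an equivalence of experiments, with no initialization or separation condition. We complement these results with a local reduction for $p\gtrsim n$, which needs reference values of the weights and centers as well.

Section~\ref{sec:method} describes the two models and the algorithms. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in Appendix~\ref{sec:proofs}.

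\section*{Notation}

We write $|x|$ for the Euclidean norm, $\dir(x)=x/|x|$, and $e_i$ for coordinate vectors. For matrices, $\|\cdot\|$ and $\nF{\cdot}$ are the operator and Frobenius norms, and $|\cdot|_1$ is the sum of absolute entries. Observations form the rows of data matrices. Total variation, Hellinger distance and Kullback--Leibler divergence are $\TV$, $\Hel$ and $\KL$, with $\Hel^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $\TV\le\Hel\le\sqrt{\KL}$, and $\Hel^2$ is subadditive over products. The law $\gamma_k$, also used for its density, is that of a symmetric $k\times k$ matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Constants $C,c>0$ depend only on the constant $M\ge2$ in the assumptions, unless stated otherwise. Running times count real arithmetic operations and scalar random draws.

\section{Model and Method}\label{sec:method}

\subsection{The elliptical and Gaussian experiments}

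We observe
\begin{equation}\label{eq:ell}
 X_i=\theta_i+\sigma_i\sqrt p\,\Sigma^{1/2}U_i,\qquad i=1,\dots,n,
\end{equation}
where the $U_i$ are independent and uniform on the unit sphere, $\sigma_i>0$, and $\Omega=\Sigma^{-1}$. In a mixture, $\theta_i=\mu_{Z_i}$, the pairs $(Z_i,\sigma_i)$ are i.i.d.\ and independent of the $U_i$, and $\Prob(Z_i=k)=\pi_k$. The law of the noise level $\sigma_i$ encodes the generator. The Gaussian counterpart of \eqref{eq:ell} consists of the pairs
\begin{equation}\label{eq:gauss}
 (\sigma_i^*,X_i^*),\qquad X_i^*=\theta_i+\sigma_i^*\Sigma^{1/2}G_i,
\end{equation}
with independent $G_i\sim N(0,I_p)$. Here $\sigma_i^*$ is either $\sigma_i$ or a small random perturbation of it, as specified in each theorem.

The algorithms use a reference shape $\Sigma_0$. Multiplying the input by $\Sigma_0^{-1/2}$ and the output by $\Sigma_0^{1/2}$, we take $\Sigma_0=I$. Since \eqref{eq:ell} is unchanged when $(\Sigma,\sigma_i)$ is replaced by $(\Sigma/c^2,c\sigma_i)$, we then normalize $\tr\Sigma=p$.

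\subsection{Why rescaling is not enough}\label{sec:naive}

The obvious attempt gives each direction $\dir(X_i)$ a fresh $\chi_p$-distributed length. Suppose that $\theta_i=0$ and $\Sigma=I+\eta F$, where $F$ has equally many eigenvalues $1$ and $-1$. For $Y\sim N(0,\Sigma)$, the variables $|Y|^2$ and $Y^\top F\Omega Y$ have correlation $\eta/\sqrt{1+\eta^2}$. After the length is replaced, the correlation tends to zero with $p$. The change is therefore detectable unless $\eta=o(n^{-1/2})$, whereas estimating even a diagonal shape leaves an error of order $n^{-1/2}$.

\subsection{The reservoir algorithm}

A direction with its length set to $\sqrt p$ is close to a Gaussian vector \emph{conditioned} on that length, with error $\eta^2$ rather than $\eta$. It remains to undo the conditioning. Rotations that mix observations are suitable because they preserve the Gaussian noise law for every $\Sigma$, but they must be small in order to preserve the labels.

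We set aside a reservoir of order $m$ observations. Some unit combination of them has inner product about $\sqrt{mp}$ with a given observation. Rotating toward it by an angle of order $m^{-1/2}$ changes the squared length by the required amount $\sqrt p$. The rotated reservoir is reused for the next observation and is finally discarded. Plane rotations are a classical tool for prescribing the diagonal of a matrix \citep{BM}; here the plane is chosen to keep the angle small.

Put
\[
 m=\lceil n^{14/15}\rceil,\qquad \ell=n-3m,\qquad \lambda=n^{-3/5},\qquad \tau=p^{-1/4}.
\]
For a symmetric $n\times n$ matrix $W$, define an $m\times n$ matrix $F_0$ as follows. If the block of $W$ on the last $3m$ indices has $m$ positive eigenvalues $a_j^+$ and $m$ negative ones $a_j^-$, with orthonormal eigenvectors $f_j^\pm$, let row $j$ of $F_0$ be the direction of $|a_j^-|^{1/2}f_j^++|a_j^+|^{1/2}f_j^-$, padded with zeros. Then
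\begin{equation}\label{eq:F0}
 F_0F_0^\top=I_m,\qquad F_0WF_0^\top=0.
\end{equation}
Otherwise let $F_0$ consist of the last $m$ rows of $I_n$.

\begin{algorithm}[ht]
\caption{Label-preserving reduction}\label{alg:main}
\begin{algorithmic}[1]
\State Draw independent $\zeta_i\sim N(0,1)$, $u_i\sim N(0,2-\lambda)$, and $\delta_i\sim N(0,\lambda)$ conditioned on $|\delta_i|\le1$.
\State Set $\widetilde\sigma_i=p^{-1/2}|X_i|e^{\tau\zeta_i}$ and $Y_i=(p+\sqrt p\,\delta_i)^{1/2}\dir(X_i)$.
\State Compute $W=(YY^\top-pI)/\sqrt p$ and $F_0$.
\For{$i=1,\dots,\ell$}
\State Set $b_i=F_{i-1}We_i$ and $\omega_i=\dir(b_i)$.
\State Set $\phi_i=\frac12\arcsin(u_i/|b_i|)$ if $|u_i|\le|b_i|/2$, and $\phi_i=0$ otherwise.
\State Set $c_i=\cos\phi_i$, $s_i=\sin\phi_i$ and $R_i=I_m-(1-c_i)\omega_i\omega_i^\top$.
\State Set $q_i=c_ie_i+s_iF_{i-1}^\top\omega_i$ and $F_i=R_iF_{i-1}-s_i\omega_ie_i^\top$.
\EndFor
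\State Return $(\widetilde\sigma_i,\widetilde X_i)_{i\le\ell}$, where $\widetilde X_i=\widetilde\sigma_iY^\top q_i$.
\end{algorithmic}
\end{algorithm}

Each step is a plane rotation, so $q_1,\dots,q_i$ and the rows of $F_i$ are orthonormal. We write $Q$ for the $\ell\times n$ matrix with rows $q_i^\top$.

\subsection{Estimating the reference shape}

When no reference is given, we use the last $n_1$ observations to form $S=(p/n_1)\sum_{i>n-n_1}\dir(X_i)\dir(X_i)^\top$ and
\begin{equation}\label{eq:pilot}
 \widehat\Omega=\operatorname*{argmin}_{M^{-1}I\preceq A\preceq MI}\bigl\{\tr(SA)-\log\det A+\lambda_\Omega|A|_1\bigr\},\qquad \lambda_\Omega=C_0\sqrt{\frac{\log p}{n_1}},
\end{equation}
where $C_0$ is a large constant. This convex program ignores the clusters. Algorithm~\ref{alg:main} is then applied to the other observations with $\Sigma_0=\widehat\Omega^{-1}$.

\subsection{A local algorithm for moderate dimensions}

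If reference weights $\pi_k^0$ and centers $\mu_k^0$ are also available, a uniformly random rotation can be used, provided that it preserves the statistics of one EM step. Choose orthonormal coordinates $X_i=(T_i,N_i)\in\R^K\times\R^d$, $d=p-K$, in which $\mu_k^0=(a_k^0,0)$.

\begin{algorithm}[ht]
\caption{Local reduction}\label{alg:local}
\begin{algorithmic}[1]
\State Draw independent $\zeta_i\sim\mathrm{Gamma}(3,1)$, $G_i'\sim N(0,I_K)$, and $\chi_d$ variables $\chi_{d,i}$.
\State Set $\widehat\sigma_i=|N_i|/\sqrt d$, $\widetilde\sigma_i=\widehat\sigma_i(1+\tau\zeta_i)^{1/2}$, $\widetilde T_i=T_i+\widehat\sigma_i(\tau\zeta_i)^{1/2}G_i'$ and $Y_i=\chi_{d,i}\dir(N_i)$.
\State Compute responsibilities $r_{ik}^0\propto\pi_k^0\exp\{-|\widetilde T_i-a_k^0|^2/(2\widetilde\sigma_i^2)\}$.
\State Draw $Q$ uniformly among the $n\times n$ orthogonal matrices fixing every column of the matrix with rows $x_i=(\widetilde T_i,r_{i1}^0,\dots,r_{iK}^0)/\widetilde\sigma_i$.
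\State Return $(\widetilde\sigma_i,\widetilde X_i)_{i\le n}$, where $\widetilde X_i=(\widetilde T_i,\widetilde\sigma_i(QY)_i)$.
\end{algorithmic}
\end{algorithm}

\section{High-dimensional theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Reference shape]\label{ass:shape}
$\tr\Sigma=p$, $M^{-1}I\preceq\Sigma\preceq MI$, and $\nF{\Sigma-I}^2\le p\eta^2$.
\end{assumption}

\begin{assumption}[Signal and dimension]\label{ass:signal}
The $\theta_i$ and $\sigma_i$ are nonrandom, $p\ge n^7$, and the quantities $\alpha_i^2=\theta_i^\top\Omega\theta_i/\sigma_i^2$ satisfy $\sum_i\alpha_i^2\le n^{6/5}$.
\end{assumption}

For a mixture, Assumption~\ref{ass:signal} is applied conditionally on the labels and noise levels. It does not restrict the number of clusters or the upper tail of the radii.

\begin{assumption}[Sparse elliptical mixture]\label{ass:sparse}
The data follow a mixture with any $K$ and any weights, $p\ge n^7$, $\tr\Sigma=p$, $M^{-1}I\preceq\Sigma\preceq MI$, and $\max_k\mu_k^\top\Omega\mu_k\le M$. The matrix $\Omega$ has at most $ps_\Omega$ nonzero entries. Given each label, $\E\sigma_i^{-11/6}\le M$, and $\log\sigma_i$ has a density of total variation at most $M$.
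\end{assumption}

The generator may differ between clusters. The radial conditions hold for the multivariate $t$ and slash laws with any fixed positive degrees of freedom, and for the multivariate Laplace law.

\begin{assumption}[Local parameter set]\label{ass:local}
The data follow a mixture in which $\sigma_i$ is independent of $Z_i$, $\E\sigma_i^{-4}\le M$, $\tr\Sigma=p$ and $p\ge n/M$. The reference values satisfy $\pi_k^0\ge1/M$, $|\mu_k^0|\le M$, and
\[
 \|\Sigma-I\|+\max_k\bigl(|\mu_k-\mu_k^0|+|\pi_k-\pi_k^0|\bigr)\le\epsilon .
\]
\end{assumption}

Theorems~\ref{thm:main}, \ref{thm:sparse} and~\ref{thm:local} are stated for $n$ larger than a constant depending on $M$.

\subsection{The reduction and its threshold}

\begin{theorem}[Label-preserving reduction]\label{thm:main}
Under Assumptions~\ref{ass:shape} and~\ref{ass:signal}, the output of Algorithm~\ref{alg:main} is within total variation distance
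\[
 C\bigl(\sqrt n\,\eta^2+n^{-1/10}\log n\bigr)
\]
of the first $\ell$ pairs \eqref{eq:gauss}, with $\sigma_i^*=\sigma_ie^{\tau\zeta_i}$ and independent standard normal $\zeta_i$.
\end{theorem}

The $i$th output has the same center as the $i$th input, and the error vanishes when $n\eta^4\to0$. The next theorem shows that this condition cannot be relaxed to allow large $n\eta^4$. This remains so if labels need not be preserved, computation is unrestricted, and the input sample is much larger than the output.

\begin{theorem}[Sharpness]\label{thm:lower}
Fix $\Delta>0$, $\eta\in(0,1/2]$ and integers $N,n$. Consider mixtures with two equally likely centers $\pm\mu$, where $\mu^\top\Omega\mu=\Delta^2$, $\tr\Sigma=p$ and $\|\Sigma-I\|\le\eta$. Let $\log\sigma_i$ be uniform on $[0,\log\sqrt2]$ and independent of the label. Let $P_{\mu,\Sigma}$ be the law of $N$ observations \eqref{eq:ell}, and $P^*_{\mu,\Sigma}$ that of $n$ pairs \eqref{eq:gauss} with $\sigma_i^*=\sigma_i$. Then, as $p\to\infty$ through odd values,
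\[
 \liminf\ \inf_{\Ker}\ \sup_{\mu,\Sigma}\ \TV(P_{\mu,\Sigma}\Ker,\ P^*_{\mu,\Sigma})\ge1-\frac{C_\Delta}{n\eta^4},
\]
where the infimum is over all Markov kernels and $C_\Delta$ depends only on $\Delta$.
\end{theorem}

For this radial law, replacing $\sigma_i$ by $\sigma_ie^{\tau\zeta_i}$ changes $P^*_{\mu,\Sigma}$ by $O(n\tau)$, so the two theorems concern the same target. The clusters play a specific role in the proof. They force the outputs to place substantial weight on individual inputs, which prevents the error in the reference shape from being averaged away.

\subsection{Equivalence for sparse precision matrices}

Let $\mathcal E_n$ be the experiment that observes $X_1,\dots,X_n$. Let $\mathcal G_n$ observe $(\sigma_i/\sigma_1,X_i^*)_{i\le n}$, with $\sigma_i^*=\sigma_i$. Both have the same parameters. Put
\[
 \varepsilon_n=\Bigl(\frac{s_\Omega\log p}{\sqrt n}\Bigr)^{1/2}+n^{-1/15}.
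\]

\begin{theorem}[Equivalence]\label{thm:sparse}
Suppose that $\varepsilon_n\le c$. There are an integer $n'\ge(1-C\varepsilon_n)n$ and two polynomial-time kernels, depending only on $(n,p,s_\Omega,M)$, which map $\mathcal E_n$ to $\mathcal G_{n'}$ and $\mathcal G_n$ to $\mathcal E_n$. Under Assumption~\ref{ass:sparse}, both have total variation error at most $C\varepsilon_n$, jointly with the latent labels.
\end{theorem}

\begin{corollary}[Transfer of risks]\label{cor:risk}
Suppose that $\varepsilon_n\le c$. Fix any set of parameters satisfying Assumption~\ref{ass:sparse} and any loss with values in $[0,1]$. The minimax risks $\mathcal R$ satisfy
\[
 \mathcal R(\mathcal G_n)-C\varepsilon_n\le\mathcal R(\mathcal E_n)\le\mathcal R(\mathcal G_{n'})+C\varepsilon_n .
\]
The same holds for the expected proportion of misclustered observations.
\end{corollary}

The loss may be the probability of selecting a wrong $K$ or a wrong graph, or of exceeding a given estimation error. Procedures transfer parameter by parameter, and polynomial-time procedures remain so.

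\subsection{Dimensions comparable to the sample size}

\begin{theorem}[Local reduction]\label{thm:local}
Under Assumption~\ref{ass:local}, the output of Algorithm~\ref{alg:local} is within total variation distance $C(n^{1/4}\epsilon+n^{-1/4})$ of $n$ unlabeled pairs \eqref{eq:gauss}, with $\sigma_i^*=\sigma_i(1+\tau\zeta_i)^{1/2}$ and independent $\zeta_i\sim\mathrm{Gamma}(3,1)$.
\end{theorem}

Any estimator with error $o(n^{-1/4})$ computed from separate data may serve as the reference. We do not construct one under Assumption~\ref{ass:local}.

\section{Conclusion}\label{sec:conclusion}

In very high dimensions and at bounded signal strength, an elliptical mixture can be converted into a Gaussian mixture with observed noise levels when its shape is known to $o(n^{-1/4})$, and in general not when the error is a large multiple of $n^{-1/4}$. Sparsity of the precision matrix supplies this accuracy, and the generator need not be estimated.

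The results have limits. The exponents $7$ and $14/15$ are not optimized, and Algorithm~\ref{alg:main} is a theoretical device rather than a practical one. For $n\lesssim p<n^7$ we prove only the local Theorem~\ref{thm:local}. Dense signals with $\sum_i\alpha_i^2>n^{6/5}$ are not covered by Theorem~\ref{thm:main}. Finally, Theorem~\ref{thm:lower} concerns a full neighborhood of the reference shape; it does not show that the sparsity condition in Theorem~\ref{thm:sparse} is necessary.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary lemmas}

In this subsection and the next, Assumption~\ref{ass:shape} holds, $n$ and $p$ are large, and $\eta\le n^{-1/4}$, since otherwise Theorem~\ref{thm:main} is trivial. Put $v^2=\nF\Sigma^2/p\in[1,1+\eta^2]$. The matrix $Q$ is unchanged when $W$ and all $u_i$ are divided by $v$. We make this division, so that from now on
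\[
 W=W(Y)=(YY^\top-pI)/(v\sqrt p),\qquad u_i\sim N\{0,(2-\lambda)/v^2\}.
\]

\begin{lemma}[Spherical and Gaussian directions]\label{lem:dir}
Let $G\sim N(0,I_d)$, $U=\dir(G)$ and $|a|\le\varrho/2$. The divergence $\KL$ of $\dir(a+\varrho U)$ from $\dir(a+G)$ is at most $|a|^2\{\E(|G|/\varrho-1)^2+\varrho^{-2}\}$.
\end{lemma}

\begin{proof}
The map $\Psi(x)=x+a|x|/\varrho$ is a bijection with Jacobian $1+a^\top\dir(x)/\varrho$, and $\dir\Psi(G)=\dir(a+\varrho U)$. The divergence of $\Psi(G)$ from $a+G$ equals
\[
 \E\bigl[a^\top G(|G|/\varrho-1)+\tfrac12|a|^2(|G|/\varrho-1)^2-\log(1+a^\top U/\varrho)\bigr].
\]
Use symmetry and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.
\end{proof}

\begin{lemma}[Conditioning on the length]\label{lem:slice}
Let $y\sim N(\vartheta,\Sigma)$, $\alpha^2=\vartheta^\top\Omega\vartheta\le\sqrt p$, and $r^2=p+\sqrt p\,\delta$ with $|\delta|\le1$. The law of $\dir(y)$ and its conditional law given $|y|=r$ satisfy
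\[
 \Hel^2\le C\{\eta^4+\delta^4+(1+\alpha^4)/p\}.
\]
\end{lemma}

\begin{proof}
Put $V=\dir(y)$, $\kappa=(V^\top\Omega V)^{1/2}$, $b=V^\top\Omega\vartheta/\kappa$ and $x=r\kappa-\sqrt p$. The density of $|y|$ at $r$, given $V$, is $c_r\psi(V)$, where $c\le c_r\le C$ does not depend on $V$ and
\[
 \psi=(1+x/\sqrt p)^p\,e^{-\sqrt p\,x-x^2/2}\,\frac{e^{b(x+\sqrt p)}}{\E(e^{b\chi_p}\mid V)}.
\]
The logarithm of this conditional density has second derivative at least $-C$ on $[r-1,r+1]$, and the density integrates to one. Hence $\psi\le C$. Gaussian concentration gives $\log\E(e^{b\chi_p}\mid V)=b\sqrt p+O(|b|+b^2)$, so $|\log\psi|\le C(x^2+|b|+b^2)$. Together these bounds give $|\psi-1|\le C(x^2+|b|)$. The likelihood ratio of the two laws is $\psi/\E\psi$, whence
\[
 \Hel^2\le4\E(\sqrt\psi-1)^2\le C(\E x^4+\E b^2).
\]
Write $z=\Sigma^{-1/2}y\sim N(a,I)$, with $|a|=\alpha$. Then $b=a^\top z/|z|$ and $\kappa^2-1=z^\top(I-\Sigma)z/z^\top\Sigma z$. As $\tr(I-\Sigma)=0$, the last numerator has $L^8$ norm at most $C(\sqrt p\,\eta+1+\alpha^2)$. Also $|z|^{-2}$ has $L^8$ norm at most $C/p$. The claim follows from $|x|\le C(|\delta|+\sqrt p\,|\kappa^2-1|)$.
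\end{proof}

The next lemma is a pointwise form of the Gaussian approximation of Wishart matrices. For total variation forms see \citet{JL} and \citet{BDER}, and for a Fourier approach see \citet{CW}.

\begin{lemma}[Local limit theorem]\label{lem:llt}
Let $1\le k\le N\le p^{1/7}$. Let $Y\in\R^{k\times p}$ have mean $D$ and independent Gaussian rows with covariance $\Sigma'$, where $0\preceq\Sigma'\preceq\Sigma$ and $\operatorname{rank}(\Sigma-\Sigma')\le2N$. If $\nF D\le LN$ and $\nF w\le LN$, the density $f$ of $W(Y)$ satisfies
\[
 |f(w)/\gamma_k(w)-1|\le C_LN^3/\sqrt p
\]
for $p\ge C_L$, where $C_L$ depends only on $L$ and $M$.
\end{lemma}

\begin{proof}
In an eigenbasis of $\Sigma'$, the columns of $Y$ are independent $N(d_j,\lambda_jI_k)$. Put $\varsigma=v\sqrt p$. For complex symmetric $z$ with $\nF z\le\varsigma/(4M)$, the function $\mathcal M(z)=\E e^{\tr(zW)}$ equals
\[
 e^{-p\tr z/\varsigma}\prod_j\det(I-2\lambda_jz/\varsigma)^{-1/2}\exp\{d_j^\top z(\varsigma I-2\lambda_jz)^{-1}d_j\}.
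\]
Since $\sum\lambda_j=p+O(N)$ and $\sum\lambda_j^2=\varsigma^2+O(N)$, Taylor expansion gives
\[
 \log\mathcal M(z)=\tr z^2+\mathcal E,\qquad|\mathcal E|\le C_L(N^3+\nF z^3)/\sqrt p .
\]
Let $h=k(k+1)/2$. Fourier inversion along $z=w/2+\mathrm i\xi$, with Euclidean volume for the Frobenius norm, gives
\[
 \frac{f(w)}{\gamma_k(w)}=\pi^{-h/2}\int\mathcal M(z)\,e^{-\tr(zw)+\nF w^2/4}\,d\xi .
\]
For $\nF\xi\le c\sqrt p$ the integrand is $\exp(-\nF\xi^2+\mathcal E)$, and we compare it with $\exp(-\nF\xi^2)$. The region $\nF\xi\le2N$ contributes an error $C_LN^3/\sqrt p$. On $2N<\nF\xi\le c\sqrt p$, for small $c$, we have $|\mathcal E|\le C_L\nF\xi^3/\sqrt p\le\nF\xi^2/4$. The error there is at most
\[
 C_Lp^{-1/2}\pi^{-h/2}\int_{\nF\xi>2N}e^{-\nF\xi^2/2}d\xi\le C_Lp^{-1/2}e^{-N^2}2^h\le C_Lp^{-1/2}.
\]
For the remaining region, tilt by $e^{\tr(wW)/2}$. The columns remain independent Gaussian, with covariances at least $\lambda_jI/2$, and at least $p/2$ of the $\lambda_j$ are no smaller than $1/M$. The characteristic function of a Gaussian quadratic form then gives
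\[
 |\mathcal M(w/2+\mathrm i\xi)|\le\mathcal M(w/2)(1+c'\nF\xi^2/p)^{-p/8}.
\]
Also $\mathcal M(w/2)\le C_Le^{\nF w^2/4}$. So both integrals over $\nF\xi>c\sqrt p$ are at most $(C_Lp)^he^{-c''p}$, which is negligible as $h\le p^{2/7}$.
\end{proof}

\begin{lemma}[Reservoir rotations]\label{lem:rot}
Let $W$ be symmetric $n\times n$ with independent $N(0,1)$ entries above the diagonal and $N(0,\lambda/v^2)$ entries on it. Let $T=\Gamma+G$, where $G$ is an independent standard Gaussian $n\times n$ matrix and $\nF\Gamma^2\le n^{6/5}$. Construct $Q$ from $(W,u)$ as in Algorithm~\ref{alg:main}. Then
\[
 \TV\bigl\{(QT,QWQ^\top),\ N(\Gamma_1,I)\otimes\gamma_\ell\bigr\}\le C(\sqrt n\,\eta^2+n^{-1/10}\log n),
\]
where $\Gamma_1$ consists of the first $\ell$ rows of $\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: independent coordinates.}
The number of positive eigenvalues of the reservoir block has mean $3m/2$ by symmetry. By interlacing it changes by at most one when one row and the matching column change. The bounded differences inequality shows that \eqref{eq:F0} holds with probability at least $1-2e^{-m/6}$. Condition on such a block.

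Before step $j$, the vectors $q_1,\dots,q_{j-1}$ and the rows of $F_{j-1}$ are orthonormal. They are supported on the reservoir and the indices below $j$, and depend only on that block of $W$ and on $u_1,\dots,u_{j-1}$. Hence the $b_j$ and the variables $z_{ji}=e_j^\top Wq_i$, $i<j\le\ell$, are independent standard Gaussians, independent of $u$ and of the $W_{jj}$, $j\le\ell$.

For $0\le i<\ell$, write the matrix with rows $(q_j^\top)_{j>i}$ as $A_iE_i+B_iF_i$, where $E_i$ has rows $(e_j^\top)_{i<j\le\ell}$. Then
\begin{equation}\label{eq:coiso}
 A_iA_i^\top+B_iB_i^\top=I,
\end{equation}
and $A_i,B_i$ depend only on $(b_j,u_j)_{j>i}$. Row $j$ of $B_i$ is $s_j\omega_j^\top R_{j-1}\cdots R_{i+1}$.

Let $\mathcal A$ be the event that $m/2\le|b_j|^2\le2m$ and $u_j^2\le12\log n$ for all $j$, and that $\|(b_1,\dots,b_\ell)\|\le3\sqrt n$. Then $\Prob(\mathcal A^c)\le C/n$. On $\mathcal A$,
\begin{equation}\label{eq:small}
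 s_j^2\le C\log n/m,\qquad\|B_i\|^2\le Cn\log n/m^2 .
\end{equation}
To see the second bound, let $S$ have rows $(s_j\omega_j^\top)_{j>i}$, so that $\|S\|^2\le Cn\log n/m^2$. For $y=B_ix$, the definition of $R_k$ gives
\[
 y_j=(Sx)_j-\sum_{i<k<j}(SS^\top)_{jk}\,y_k/(1+c_k).
\]
Since $\nF{SS^\top}\le\sqrt m\|S\|^2\le1/2$, we get $|y|\le2\|S\||x|$.

\emph{Step 2: the Gram matrix.}
Put $P_i=F_iWF_i^\top$, $h_i=F_iWq_i$ and $W'=QWQ^\top$. Then $P_0=0$, and direct calculation gives
\begin{align*}
 P_i&=R_iP_{i-1}R_i+(s_i^2W_{ii}-|b_i|\sin2\phi_i)\,\omega_i\omega_i^\top,\\
 h_i&=(1-2s_i^2)b_i+s_iR_iP_{i-1}\omega_i-s_ic_iW_{ii}\omega_i,\\
 W'_{ii}&=|b_i|\sin2\phi_i+c_i^2W_{ii}+s_i^2\omega_i^\top P_{i-1}\omega_i,\\
 (W'_{ji})_{j>i}&=A_i(z_{ji})_{j>i}+B_ih_i .
\end{align*}
Negating $(u_i,W_{ii})$ preserves $R_i$ and negates the rank-one term of $P_i$. Therefore $\E\nF{P_i}^2\le\E\nF{P_{i-1}}^2+2$. As $\omega_i$ is uniform and independent of $P_{i-1}$,
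\begin{equation}\label{eq:P}
 \E|P_{i-1}\omega_i|^2\le2n/m .
\end{equation}
Define a symmetric matrix $\widetilde W$ by
\[
 \widetilde W_{ii}=u_i+W_{ii},\qquad(\widetilde W_{ji})_{j>i}=A_i(z_{ji})_{j>i}+B_ib_i .
\]
Reveal its columns in decreasing order of $i$. By \eqref{eq:coiso}, the part of column $i$ below the diagonal is standard Gaussian given the diagonal and all variables defining later columns. So $\widetilde W$ has law $\gamma_\ell$, except that its diagonal variance is $2/v^2$. Its distance from $\gamma_\ell$ is at most $C\sqrt n\,\eta^2$.

Now condition on $(b,u)\in\mathcal A$, where $|b_i|\sin2\phi_i=u_i$. Compare $W'$ with $\widetilde W$ by the chain rule for $\KL$, revealing the diagonal in increasing order and then the columns. The first $i$ diagonal entries of $W'$ determine $W_{11},\dots,W_{ii}$, so all conditional laws are Gaussian. The columns have covariance $A_iA_i^\top\succeq I/2$ under both laws. By \eqref{eq:small} and \eqref{eq:P}, the divergence integrated over $\mathcal A$ is at most
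\[
 C\sum_i\E\,1_{\mathcal A}\Bigl\{s_i^4+\frac{s_i^4|P_{i-1}\omega_i|^2}\lambda+\|B_i\|^2|h_i-b_i|^2\Bigr\}
 \le\frac{Cn^2\log^2n}{m^3\lambda}+\frac{Cn^3\log^3n}{m^4}.
\]
Thus $(Q,W')$ is within $Cn^{-1/10}\log n$ of $(Q,\widetilde W)$.

\emph{Step 3: the signal.}
Given $(W,u)$, the matrix $QT$ is Gaussian with identity covariance and mean $A_0\Gamma_1+B_0H$, where $H=F_0\Gamma$. Column $i$ of $A_0$ has entry $c_i$ on the diagonal, zeros above, and $-s_iB_i\omega_i$ below. Negating $b_i$ preserves $\mathcal A$ and conjugates $A_0$ by the sign change of coordinate $i$. Hence $\E1_{\mathcal A}(A_0-I)^\top(A_0-I)$ is diagonal, and \eqref{eq:small} gives
\[
 \E1_{\mathcal A}\nF{(A_0-I)\Gamma_1}^2\le C\nF\Gamma^2\,n\log^2n/m^3\le Cn^{-3/5}\log^2n .
\]
We may therefore replace $A_0\Gamma_1$ by $\Gamma_1$.

The term $B_0H$ is not small, but it is hidden by symmetry. Replacing every $b_j$ by $O^\top b_j$, with $O$ orthogonal, preserves $\mathcal A$ and $\widetilde W$ and changes $B_0$ to $B_0O$. We may thus replace $B_0H$ by $B_0OH$, with $O$ independent and Haar distributed. Given $B_0$, the $\chi^2$ divergence of this Gaussian location mixture from the unshifted Gaussian law is
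\[
 \E\exp\{\tr(HH^\top O^\top B_0^\top B_0O')\}-1,
\]
where $O'$ is an independent copy of $O$. Concentration on the two components of the orthogonal group gives $\E e^{\tr(JO')}\le\exp(C\nF J^2/m)$ for every $m\times m$ matrix $J$ \citep[Chapter 5]{Meckes}. On $\mathcal A$ the divergence is consequently at most
\[
 \exp(C\|B_0\|^4\nF\Gamma^4/m)-1\le Cn^{-4/15}\log^2n .
\]
Adding the errors proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\varepsilon=\sqrt n\,\eta^2+n^{-1/10}\log n$. Let $\Theta$ have rows $\vartheta_i=\theta_i/\sigma_i$, and let $P_\Theta$ be the law with independent rows $N(\vartheta_i,\Sigma)$. For matrices, subscripts $1$ and $2$ denote the first $\ell$ and the last $3m$ indices.

\emph{Step 1: noise levels.}
The ratio $|X_i|/(\sigma_i\sqrt p)$ lies in $[c,C]$, and its logarithm has second moment at most $C(1+\alpha_i^2)/p$. Given $X$, replacing all $\widetilde\sigma_i$ by $\sigma_i^*$ is a Gaussian shift of $\zeta$, with expected divergence at most $Cn^{6/5}/(p\tau^2)$. After this replacement the noise levels are independent of $QY$. Replacing the means $\theta_i/\sigma_i$ by $\theta_i/\sigma_i^*$ in $P_{\Theta_1}$ costs at most $Cn^{6/5}\tau^2$ in divergence. It therefore suffices to prove $\TV(QY,P_{\Theta_1})\le C\varepsilon$.

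\emph{Step 2: the input.}
Let $\rho$ be the density of $\delta_i/v$, and $f_i$ the density of $W_{ii}$ under $P_\Theta$. Define the probability law $\nu$ by
\[
 \frac{d\nu}{dP_\Theta}=\prod_{i=1}^n\frac{\rho(W_{ii})}{f_i(W_{ii})}.
\]
Under $\nu$ the lengths are those of the algorithm, and the directions have their Gaussian conditional laws. Lemma~\ref{lem:dir}, applied to $\Sigma^{-1/2}X_i/\sigma_i$, and Lemma~\ref{lem:slice} give
\[
 \Hel^2(Y,\nu)\le C(n\eta^4+n\lambda^2+n^{12/5}/p)\le C\varepsilon^2 .
\]
We may assume that $Y\sim\nu$.

Choose $\Xi\in\R^{n\times p}$ with $\Xi\Omega\Xi^\top=I_n$ whose row space contains all $\vartheta_i$. Put $T=Y\Omega\Xi^\top$ and $\Gamma=\Theta\Omega\Xi^\top$, so that $\nF\Gamma^2=\sum\alpha_i^2$. Under $P_\Theta$ we have $T\sim N(\Gamma,I)$. Given $T=t$, the matrix $Y$ has mean $t\Xi$ and independent rows with covariance $\Sigma'=\Sigma-\Xi^\top\Xi$, whatever $\Theta$ is.

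For a matrix with $k\in\{\ell,n\}$ rows, let $f^{(k)}(w\mid t)$ be the conditional density of $W$, and $\Ker_k(\cdot\mid t,w)$ the conditional law of $Y$. We use their continuous versions on
\[
 \mathcal D_k=\{(t,w):\nF t<3n,\ \nF w<3n\}.
\]
These exist because $t$ determines the projection $Y_\parallel$ of $Y$ on the row space of $\Xi\Omega$, and $pI+v\sqrt p\,w-Y_\parallel Y_\parallel^\top\succ0$ on $\mathcal D_k$. The fiber over $(t,w)$ is thus parametrized by orthonormal $k$-frames, and $\Ker_k$ is their uniform law weighted by the Gaussian density. In particular, left multiplication by an orthogonal $O$ maps $\Ker_k(\cdot\mid t,w)$ to $\Ker_k(\cdot\mid Ot,OwO^\top)$.

Lemma~\ref{lem:llt} with $N=n$ gives
\begin{equation}\label{eq:fk}
 f^{(k)}(w\mid t)=\gamma_k(w)\{1+O(n^{-1/2})\}\quad\text{on }\mathcal D_k .
\end{equation}
With $k=1$ and $N=n^{3/5}$, it gives $f_i=\gamma_1\{1+O(n^{-17/10})\}$ on $[-1,1]$. Hence, under $\nu$, the pair $(T,W)$ is within $Cn^{-1/2}$ of the pair in Lemma~\ref{lem:rot}. The conditional law of $Y$ is still $\Ker_n$, since $d\nu/dP_\Theta$ is a function of $W$.

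\emph{Step 3: discarding the reservoir.}
Put $J=Y_1\Sigma'Y_1^\top/(v^2p)$ and
\[
 \mathcal B=\{Y_1:\nF{J-I}<n^{5/4}/\sqrt p,\ \nF{\Xi Y_1^\top}<n^{5/4}\}.
\]
Under $P_{\Theta_1}$, the two squared norms have expectations at most $Cn^2/p$ and $Cn^2$. So $P_{\Theta_1}(\mathcal B^c)\le Cn^{-1/2}$. We claim that for every $(t,w)\in\mathcal D_n$, the $Y_1$-marginal of $\Ker_n(\cdot\mid t,w)$ is within
\begin{equation}\label{eq:marg}
 Cn^{-1/4}+\Ker_\ell(\mathcal B^c\mid t_1,w_{11})
\end{equation}
of $\Ker_\ell(\cdot\mid t_1,w_{11})$. By Bayes' formula their likelihood ratio is
\begin{equation}\label{eq:bayes}
 f(w_{21}\mid Y_1,t_2)\,f(w_{22}\mid w_{21},Y_1,t_2)\,f^{(\ell)}(w_{11}\mid t_1)/f^{(n)}(w\mid t),
\end{equation}
where $f$ denotes conditional densities under $P_\Theta$. Fix $Y_1\in\mathcal B$. The block $W_{21}$ has independent Gaussian rows with covariance $J$ and mean matrix $D_0=t_2\Xi Y_1^\top/(v\sqrt p)$. Its log-density at $w_{21}$ differs from the standard Gaussian one by at most
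\[
 C(n^2\nF{J-I}+n\nF{D_0})\le Cn^{13/4}/\sqrt p\le Cn^{-1/4}.
\]
Given also $W_{21}=w_{21}$, the rows of $Y_2$ are independent Gaussian. Their common covariance is $\Sigma$ minus a positive semidefinite matrix of rank at most $2n$. Their mean matrix is
\[
 t_2\Xi+(w_{21}-D_0)J^{-1}Y_1\Sigma'/(v\sqrt p),
\]
which has Frobenius norm at most $Cn$. Lemma~\ref{lem:llt} applies to the second factor of \eqref{eq:bayes}. With \eqref{eq:fk}, the ratio is $1+O(n^{-1/4})$ on $\mathcal B$, proving \eqref{eq:marg}.

\emph{Step 4: conclusion.}
Complete $Q$ to an orthogonal matrix $\overline Q$, as a function of $(W,u)$. Given $(T,W,u)$, the law of $\overline QY$ is $\Ker_n(\cdot\mid\overline QT,\overline QW\overline Q^\top)$, and rotation preserves $\mathcal D_n$. Let $Y'$ be drawn from $\Ker_\ell(\cdot\mid QT,QWQ^\top)$. By Lemma~\ref{lem:rot} and \eqref{eq:fk} with $k=\ell$, we have $\TV(Y',P_{\Theta_1})\le C\varepsilon$. In particular $\Prob(Y'\notin\mathcal B)\le C\varepsilon$. Averaging \eqref{eq:marg} gives $\TV(QY,Y')\le C\varepsilon$. \qed

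\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, $p=2h+1\to\infty$ with $N,n,\eta,\Delta$ fixed. Draw a Haar orthogonal matrix $O$ and set
\[
 F=O^\top\operatorname{diag}(0,I_h,-I_h)O,\qquad\Sigma=I+\eta F,\qquad\mu=\Delta O^\top e_1 .
\]
We construct a test that knows $O$ and separates the output of any kernel from the target, on average over $O$.

\emph{Step 1: what the input reveals.}
Let $Y_j=\theta_j/\sigma_j+\Sigma^{1/2}G_j$ and $V_j=\dir(Y_j)$. Up to $o(1)$ in total variation, the law of $X_j$ equals in turn those of
\[
 \theta_j+\sigma_je^{\tau\zeta_j}\Sigma^{1/2}G_j,\qquad\sigma_je^{\tau\zeta_j}Y_j,\qquad\sigma_je^{\tau\zeta_j}\sqrt p\,V_j,
\]
with $\zeta_j\sim N(0,1)$. The first change is a vanishing independent shift of $\log\sigma_j$. The second shifts a Gaussian mean by $O_P(\tau)$. The third shifts $\zeta_j$ by $O_P(p^{-1/4})$. We may therefore give the kernel $(\sigma_j,V_j)_{j\le N}$ as its input.

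For a matrix $Y$ define
\[
 T=Y\mu/\Delta,\qquad W=(YY^\top-pI)/\sqrt p,\qquad D=YF\Omega Y^\top/\sqrt p .
\]
For Gaussian rows, $D=S_+-S_-$ and $W=\eta D+S_++S_-+(TT^\top-I)/\sqrt p$. Here $S_\pm$ are independent centered Wishart matrices with $h$ degrees of freedom, divided by $\sqrt p$ and independent of $(\sigma,T)$. By the local limit theorem, $\sqrt2S_\pm$ converge in total variation to $\gamma_N$. Put $\kappa=1/(1+\eta^2)$. In the limit, $(D-\kappa\eta W)/\sqrt\kappa$ has law $\gamma_N$ and is independent of $W$.

By rotation invariance, the conditional law of $(D,T)$ given $(\sigma,V)$ depends only on $\sigma$ and $R=\sqrt p(VV^\top-I)$. For $j\ne k$,
\[
 R_{jk}=W_{jk}\{(1+W_{jj}/\sqrt p)(1+W_{kk}/\sqrt p)\}^{-1/2}.
\]
The change of variables from $W$ to $(R,\operatorname{diag}W)$ is injective and tends to the identity in $C^1$ on compact sets, so it preserves convergence in total variation. Up to an error $o(1)$, the following therefore holds given the input. The $T_j$ are independent with laws $\frac12N(\Delta/\sigma_j,1)+\frac12N(-\Delta/\sigma_j,1)$. The entries of $D$ on and above the diagonal are independent, with
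\begin{equation}\label{eq:post}
 D_{jj}\sim N(0,2),\qquad D_{jk}\sim N(\kappa\eta R_{jk},\kappa).
\end{equation}

\emph{Step 2: the test.}
Divide each output vector by its reported noise level to obtain $Y'$, and form $T',W',D'$ as above. Let $\overline H_2$ and $\overline H_4$ be the averages of $x^2-1$ and $x^4-6x^2+3$ over $x=T_1',\dots,T_n'$. Accept if
\begin{enumerate}
\item[(a)] $\nF{W'}+\max_i|D'_{ii}|\le p^{1/8}$;
\item[(b)] $3\overline H_2^2-\overline H_4\ge\Delta^4/5$;
\item[(c)] $n^{-1}\sum_i(D'_{ii}-\kappa\eta W'_{ii})^2\le2\kappa+\eta^2/40$.
\end{enumerate}
Under the target, put $x=\E\sigma_i^{-2}\ge1/2$. Then $3(\E\overline H_2)^2-\E\overline H_4\ge\Delta^4(3x^2-x)\ge\Delta^4/4$. The residuals in (c) converge to independent $N(0,2\kappa)$ variables. By Chebyshev's inequality the test accepts with probability at least $1-C_\Delta/(n\eta^4)-o(1)$.

\emph{Step 3: the form of an accepted output.}
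Write $Y_i'=\sqrt p\,V^\top a_i+y_i^\perp$, where $a_i\in\R^N$ and $y_i^\perp$ is orthogonal to all $V_j$. These vectors and $W'$ are functions of the input and the kernel's randomness. Since $R=O_P(1)$, the bound on $W'$ in (a) lets us restrict to $|a_i|\le2$ and $|y_i^\perp|^2\le2p$. Given the input, the law of $O$ is invariant under rotations fixing all $V_j$. Second moments on the sphere orthogonal to the $V_j$ then give
\begin{align*}
 D'_{ii}&=a_i^\top Da_i+\frac{\tr(F\Omega)}{p}\,\frac{|y_i^\perp|^2}{\sqrt p}+O_P(|y_i^\perp|/\sqrt p)+o_P(1),\\
 T_i'&=a_i^\top T+O_P(|y_i^\perp|/\sqrt p).
\end{align*}
As $\tr(F\Omega)/p\to-\eta/(1-\eta^2)$, condition (a) forces $|y_i^\perp|^2\le p^{3/4}$, outside an event of vanishing probability. The remainders are then $o_P(1)$, and the $a_i$ are within $o_P(1)$ of an orthonormal system, by which we replace them. To absorb the remainders we relax the constants $1/5$ and $1/40$ in (b) and (c) to $1/6$ and $1/20$.

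\emph{Step 4: two cases.}
Condition on the input and the kernel's randomness, and put $\beta=n^{-1}\sum_{i,j}a_{ij}^4$.

Suppose that $\beta\le1/20$. With $v_i=\Delta^2\sum_ja_{ij}^2\sigma_j^{-2}$, we have $\E\overline H_2=n^{-1}\sum v_i$ and $\E\overline H_4\ge3n^{-1}\sum v_i^2-2\Delta^4\beta$. Hence $3(\E\overline H_2)^2-\E\overline H_4\le\Delta^4/10$. Each $T_j$ has a density that is a bounded perturbation of a strongly log-concave one. So $T$ satisfies a Poincar\'e inequality with constant $C_\Delta$ \citep[Chapter 4]{BGL}. The $a_i$ are orthonormal and the $a_i^\top T$ have bounded sixth moments, so $\overline H_2$ and $\overline H_4$ have variance at most $C_\Delta/n$. Thus (b) holds with probability at most $C_\Delta/n$.

Suppose that $\beta>1/20$. By \eqref{eq:post}, the vector $(a_i^\top Da_i)_{i\le n}$ is Gaussian with covariance at most $2I$ and average variance
\[
 2\kappa+2(1-\kappa)\beta\ge2\kappa+0.08\,\eta^2 .
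\]
The residuals in (c) differ from this vector by a conditionally fixed shift. A centered ball has the largest Gaussian probability when the mean is zero \citep{Anderson}, and then the average of the squares has variance at most $8/n$. So (c) holds with probability at most $C/(n\eta^4)$.

The output is therefore accepted with probability at most $C_\Delta/(n\eta^4)+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse} and Corollary~\ref{cor:risk}}

Take $n_1=\lceil n\varepsilon_n\rceil$. Subadditivity of $x^{11/12}$ and Markov's inequality give $\sum_{i\le n}\alpha_i^2\le(n/2)^{6/5}$ with probability at least $1-Cn^{-1/10}$. Condition on labels and noise levels in this event.

For the last $n_1$ rows, write $U_i=\dir(G_i)$ and $y_i=\Sigma^{1/2}G_i$. Then $\sqrt p\dir(X_i)=\kappa_iy_i+\kappa_i'\theta_i/\sigma_i$, where $\kappa_i'=\sigma_i\sqrt p/|X_i|$ and $\kappa_i=\kappa_i'\sqrt p/|G_i|$. By Chebyshev's inequality, all these factors are within $1/n$ of one with probability $1-O(1/n)$. Put $S_1=n_1^{-1}\sum\kappa_i^2y_iy_i^\top$. Gaussian bounds for sample covariances and operator norms show that, with probability $1-O(1/n)$,
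\[
 \max_{j,k}|(S_1-\Sigma)_{jk}|\le\lambda_\Omega,\qquad\nF{S-S_1}\le C\sqrt p\,n^{3/5}/n_1 .
\]
We now argue as in \citet{RBLZ}. The function $-\log\det$ is $M^{-2}$-strongly convex on the constraint set of \eqref{eq:pilot}. For $E=\widehat\Omega-\Omega$, optimality gives
\[
 \frac{\nF E^2}{2M^2}\le\lambda_\Omega(|E|_1+|\Omega|_1-|\widehat\Omega|_1)+\nF{S-S_1}\nF E
 \le\bigl(2\lambda_\Omega\sqrt{ps_\Omega}+\nF{S-S_1}\bigr)\nF E .
\]
An additive optimization error of one does not affect the resulting rate. After whitening by $\widehat\Omega^{1/2}$ and normalizing the trace, Assumption~\ref{ass:shape} holds with $M^4$ in place of $M$ and
\[
 \sqrt n\,\eta^2\le C\sqrt n\,(s_\Omega\log p/n_1+n^{6/5}/n_1^2)\le C\varepsilon_n .
\]
The normalization changes neither the $\alpha_i$ nor the ratios of noise levels. Apply Theorem~\ref{thm:main} to the first $n-n_1$ rows.

Now remove the conditioning on the noise levels. Given the label, a shift of $\log\sigma_i$ by $x$ changes its law by at most $M|x|$. So replacing all $\sigma_ie^{\tau\zeta_i}$ by $\sigma_i$ costs at most $Mn\tau\le Mn^{-3/4}$. This gives the first kernel.

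The second kernel deletes the noise levels. Each $X_i^*$ has the form \eqref{eq:ell} with noise level $\sigma_i|G_i|/\sqrt p$, so the same shift bound gives an error at most $Cn/\sqrt p$.

Corollary~\ref{cor:risk} follows by composing decision rules with the two kernels. For the misclustering proportion, assign the $n-n'$ discarded observations arbitrarily. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

We may assume that $\epsilon\le n^{-1/4}$; note that $K\le M$. Write $\mu_k=(a_k,b_k)$, so that $|b_k|\le\epsilon$. Factor $\Sigma=LL^\top$ with
\[
 L=\begin{pmatrix}A&0\\B&D\end{pmatrix},\qquad A,D\succ0 .
\]
Then $\|L-I\|\le C\epsilon$ and $\tr D^2=d+O(\epsilon)$. Steps 1 and 2 modify the law of one row, each time by
\begin{equation}\label{eq:budget}
 \Hel^2\le C(\epsilon^4+\epsilon^2p^{-1/2}+p^{-3/2}).
\end{equation}
Over $n$ rows this stays within the claimed error.

\emph{Step 1: comparison with a Gaussian row.}
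Write $\sqrt p\,U=(w,\varrho U')$, where $w\in\R^K$, $\varrho^2=p-|w|^2$, and $U'$ is an independent uniform direction. With $b=b_Z/\sigma+Bw$,
\[
 T=a_Z+\sigma Aw,\qquad N=\sigma(b+\varrho DU').
\]
Expanding $|N|^2$ gives $\E(\widehat\sigma^2/\sigma^2-1)^2\le C(\epsilon^2/p+p^{-2})$. Given $T$, the law of $(\widetilde\sigma,\widetilde T)$ has Fisher information at most $C\tau^{-2}$ for the parameter $\log\widehat\sigma$, because $\E(\zeta^2+\zeta^{-2})<\infty$. So we may generate this pair with $\sigma$ in place of $\widehat\sigma$.

Now $U'$ enters only through $\dir(N)$. By Lemma~\ref{lem:dir} we may replace it by $\dir(b+DG)$, at cost $C(\epsilon^2/p+p^{-2})$. This cost includes the event that $|w|^2>p/2$ or $|D^{-1}b|>\varrho/2$. Next, $w$ has density proportional to $(1-|w|^2/p)^{(d-2)/2}$. Its ratio to the standard Gaussian density is bounded, and has logarithm $O\{(1+|w|^4)/p\}$ for $|w|^2\le p/2$. So we may take $w$ standard Gaussian, at cost $Cp^{-2}$.

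Given $(Z,\sigma,\zeta)$, the vector $(\widetilde T/\sigma^*,b+DG)$ is now Gaussian. Compare it with $X^*/\sigma^*$, where $X^*=(T^*,N^*)$, and put $x=\sigma/\sigma^*$. The means differ by $(1-x)b_Z/\sigma$. The covariances differ by $(1-x^2)(I-A^2)$ in the first diagonal block and by $(x-1)BA$ in the cross block. The expected divergence is at most $C\tau^2\epsilon^2$. Hence we may assume that
\[
 (\widetilde\sigma,\widetilde T,Y)=(\sigma^*,T^*,\chi_d\dir(N^*)).
\]

\emph{Step 2: linearization.}
Condition on $(\sigma^*,T^*)$. Then $N^*/\sigma^*\sim\sum_kr_kN(\beta_k,D^2)$, where the $r_k$ are the true posterior weights and
\[
 \beta_k=\{b_k+BA^{-1}(T^*-a_k)\}/\sigma^*.
\]
Put $\beta=\sum_kr_k^0\beta_k$. It is a fixed linear function of the row $x_i$ in Algorithm~\ref{alg:local}. Put also
\[
 e=\sum_k|\beta_k|^2+\Bigl|\sum_k(r_k-r_k^0)\beta_k\Bigr|+|\beta|/\sqrt d .
\]
Given $\sigma^*$, the true and reference laws of $(Z,T^*)$ satisfy $\Hel^2\le C\epsilon^2(1+\sigma^{*-2})$. The same bound then holds for the conditional expectation of $\sum_k(r_k-r_k^0)^2$. Since $|\beta_j-\beta_k|\le C\epsilon/\sigma^*$ and $\E|\beta_k|^4\le C\epsilon^4$, we get $\E e^2\le C(\epsilon^4+\epsilon^2/p)$.

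Let $\xi=\chi_d\dir(DG)$. We claim that, conditionally,
\begin{equation}\label{eq:lin}
 \Hel(N^*/\sigma^*,\ \beta+DG)+\Hel(Y,\ \beta+\xi)\le Ce,
\end{equation}
which is within \eqref{eq:budget} after squaring and averaging. Assume $e\le1$. The likelihood ratio of $N^*/\sigma^*$ to $DG$ is $1+\beta^\top D^{-2}y$, up to $O(e)$ in $L^2$, and so is that of $\beta+DG$. The inequality
\[
 |\sqrt{1+x+x'}-1-x/2|\le C(x^2+|x'|)
\]
then bounds the first distance. Conditioning on $V=\dir(y)$ shows in the same way that the square root of the likelihood ratio of $Y$ to $\xi$ is
\begin{equation}\label{eq:root}
 1+\tfrac12(\E\chi_d)\,\beta^\top D^{-2}V/|D^{-1}V|,
\end{equation}
up to $O(e)$ in $L^2$. The density of $\xi$ is $q(y)\propto e^{-|y|^2/2}(|y|/|D^{-1}y|)^d$. At $y=\chi_dV$,
\[
 -\nabla\log q=(\chi_d-d/\chi_d)V+(d/\chi_d)D^{-2}V/|D^{-1}V|^2,\qquad\|\nabla^2\log q\|\le C(1+d/\chi_d^2).
\]
Taylor's formula in $L^2$ gives $\sqrt{q(\cdot-\beta)}=\sqrt q\,(1-\frac12\beta^\top\nabla\log q)+O(|\beta|^2)$. The variables $\chi_d-d/\chi_d$ and $d/(\chi_d|D^{-1}V|)-\E\chi_d$ are bounded in $L^4$, and unit linear forms in $V$ are $O(d^{-1/2})$ in $L^4$. So this expansion agrees with \eqref{eq:root} up to $O(|\beta|/\sqrt d)$, proving \eqref{eq:lin}.

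The rotation $Q$ fixes the matrix with rows $\beta$. It remains to show that $Q\Xi$ is nearly standard Gaussian given the $x_i$, where $\Xi$ has independent rows distributed as $D^{-1}\xi$.

\emph{Step 3: the law of a noise row.}
We have $D^{-1}\xi=\chi_d(1+\psi)^{1/2}U'$, where $\psi=|DU'|^{-2}-1$. The function $\psi$ is $C\epsilon$-Lipschitz on the sphere, and $|\E\psi|\le C\epsilon/d$. Let $1+f$ be the density of $D^{-1}\xi$ with respect to $N(0,I_d)$. Comparing radial densities and using concentration on the sphere gives
\[
 \|f\|_2^2=\E(1-\psi^2)^{-d/2}-1\le\E e^{d\psi^2}-1\le C\epsilon^2 .
\]
The covariance of $D^{-1}\xi$ is $I+d\,\E(\psi U'U'^\top)$. For symmetric $J$ with $\nF J=1$,
\[
 |d\,\E(\psi\,U'^\top JU')|\le\sqrt2\,\|\psi\|_2+\sqrt d\,|\E\psi|\le C\epsilon/\sqrt d .
\]
Let $f=\sum_kf_k$ be the Hermite decomposition. Only even $k\ge2$ occur, and the last display gives $\|f_2\|_2\le C\epsilon/\sqrt d$.

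\emph{Step 4: Lindeberg replacement.}
Replace the rows of $\Xi$ by Gaussian rows in increasing order. Let $Q_j$ be uniform among the $j\times j$ orthogonal matrices fixing the columns of the matrix with rows $x_1,\dots,x_j$. Since $Q\operatorname{diag}(Q_j,I)$ has the law of $Q$, the $j$th replacement costs at most the distance of $Q_j(G_1,\dots,G_{j-1},\Xi_j)^\top$ from a standard Gaussian matrix $G$. By Mehler's formula the corresponding $\chi^2$ divergence is
\[
 \E\bigl[f(G_j)f\{(Q_jG)_j\}\bigr]=\sum_k\E(t^k)\|f_k\|_2^2\le C\epsilon^2(d^{-1}\E t^2+\E t^4),\qquad t=(Q_j)_{jj}.
\]
Here $t=h_j+(1-h_j)t'$, where $h_j$ is the leverage of $x_j$ among $x_1,\dots,x_j$. For $j>4K$, the variable $t'$ is a coordinate of a uniform unit vector in dimension at least $j-2K$. For all $j$ the cost is therefore at most
\[
 C\epsilon\{(dj)^{-1/2}+h_j+j^{-1}\}.
\]
Exchangeability gives $\E h_j\le2K/j$. The total cost is at most $C\epsilon(\sqrt{n/d}+\log n)\le Cn^{1/4}\epsilon$. \qed

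\end{document}
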